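# Optimal Detection of Complete Dependence via Gap-Weighted Trace Correlation under a Regular Conditioning Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trace correlation $\mathrm T$ equals one exactly when a random matrix $\mathbf X$ is a function of a random variable $Y$. For this case, Zhao and Zhu bounded the error of their slicing estimate by a rate no faster than $n^{-(1-\gamma)}$, where $\gamma$ is the order of total variation of the function. We obtain polynomially faster rates when $Y$ has a density satisfying the Csörgő–Révész condition. Our estimate weights a pair of observations by the gap between its $Y$ values, with a bandwidth that shrinks with the distance between its $\mathbf X$ values. If the conditional law of $\mathbf X$ has finite quadratic variation in the $\infty$-Wasserstein distance, the error is $O\{(1-\mathrm T)^{1/2}n^{-1/2}+n^{-1}\}$. This is minimax over $1-\mathrm T\le\epsilon$ for every $\epsilon\in[1/n,1]$, whereas slicing and graph-based estimates can err by order $n^{-1/2}$ at $\mathrm T=1$. More generally, suppose that the quadratic variation over $k$ intervals has a concave bound $Q(k)$, with $1\le Q(1)\le\pi^2$. The minimax rate for detecting complete dependence is then $Q(n^2)^{1/2}/n$. A lower confidence bound for $\mathrm T$, valid for every conditional law, attains this rate without knowledge of $Q$. These rates assume that the denominator of $\mathrm T$ is bounded away from zero, and they are free of the dimensions of $\mathbf X$.

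*Key words and phrases:* complete dependence, confidence bound, minimax rate, quadratic variation, trace correlation.

## 1. Introduction

A measure that equals one only under functional dependence invites the question of how close to one its value can be resolved from data. Consider a sequence of images $\mathbf X=\mathbf G(Y)+\delta\mathbf E$, where the recording time $Y$ is uniform on $(0,1)$, the noise $\mathbf E$ is independent of $Y$, and $\mathbf G$ is Hölder continuous with exponent $1/2$. Standard estimates compare images that are adjacent in time. Such images may differ by order $n^{-1/2}$ even when $\delta=0$, and this difference is mistaken for noise. We show that the attainable resolution in this example is $n^{-1}$.

Measures of functional dependence include those of Dette et al. (2013), Chatterjee (2021) and Deb et al. (2020). Zhao and Zhu (SS-2023-0154) proposed the trace correlation $\mathrm T$ for matrix-valued $\mathbf X$, and estimated it by slicing. For continuous $Y$, their Theorem 2 gives normal limits under independence and, with smoothness conditions, under incomplete dependence. Under complete dependence it gives
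$$1-\widehat{\mathrm T}=o_p\big(\max_h n_h/n^{1-\gamma}\big), \tag{1.1}$$
where the $n_h$ are the slice sizes and $\gamma$ is the order of total variation of the function. The theorem does not cover distributions that approach complete dependence, and it provides neither a test of complete dependence nor a lower bound.

Related work has concentrated on the root-$n$ scale. Deb et al. (2020) bounded the error of graph-based estimates, and Lin and Han (2022) proved asymptotic normality of Chatterjee's coefficient away from complete dependence. Azadkia et al. (2025) corrected the bias of its graph-based version. Dette and Han (2026) constructed efficient estimates with linear expansions accurate to $o_p(n^{-1/2})$. We know of no earlier determination of the optimal resolution at the upper endpoint for any of these measures.

We determine this resolution for trace correlation, under a regularity condition on the density of $Y$. It is governed by the quadratic variation over $n^2$ intervals, while the error of slicing is governed by the total variation over $n$ intervals. In the setting of (1.1) with $Y$ bounded, the optimal rate is $n^{-1}$ for $\gamma<1/2$, $n^{-1}(\log n)^{1/2}$ for $\gamma=1/2$, and $n^{-2(1-\gamma)}$ for $\gamma>1/2$. A fast rate at $\mathrm T=1$ alone could be obtained by rounding an estimate up to one. Our bounds hold in finite samples and for all values of $\mathrm T$ at once.

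Several ingredients are borrowed. Pairs much closer than typical neighbors were used by Bickel and Ritov (1988) for quadratic functionals, and by Shen et al. (2020) for variance estimation, which is the closest precedent for our estimate. Controlling large difference quotients by a covering argument follows Brezis et al. (2021). Our modulus of variation is a quadratic version of that of Chanturiya (1974). One-sided confidence bounds that need no smoothness appear in Zhang and Janson (2020). The new device is a bandwidth in $Y$ that depends on the observed distance in $\mathbf X$.

Section 2 constructs the estimate and bounds its error. Section 3 gives the confidence bound and the lower bounds, and Section 4 discusses limitations. The proofs are collected in the Supplementary Material that follows.

## 2. The Gap-Weighted Trace Correlation

### 2.1 The rationale

For $\mathbf x,\mathbf x'\in\mathbb R^{p\times q}$, with the trace inner product, let
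$$d(\mathbf x,\mathbf x')=\arccos\big\{(1+\langle\mathbf x,\mathbf x'\rangle)(1+\|\mathbf x\|^2)^{-1/2}(1+\|\mathbf x'\|^2)^{-1/2}\big\}.$$
This is the geodesic distance between the unit vectors in the directions $(1,\mathbf x)$ and $(1,\mathbf x')$. Fix a version $P_y$ of the law of $\mathbf X$ given $Y=y$, and let $\widetilde d(y)$ be the mean distance between two independent draws from $P_y$. For independent copies $\mathbf X_1,\mathbf X_2$ of $\mathbf X$, put
$$T_1=E\{d(\mathbf X_1,\mathbf X_2)\},\qquad T_2=E\{\widetilde d(Y)\},\qquad \mathrm T=1-T_2/T_1 .$$
We assume $T_1>0$ throughout. By Proposition 1 of Zhao and Zhu, $0\le\mathrm T\le1$, and $\mathrm T=1$ if and only if $\mathbf X=\mathbf G(Y)$ almost surely for some $\mathbf G$.

Slicing estimates $T_2$ by averaging distances within slices. A slice across which $\mathbf G$ moves by $w$ then contributes a bias of order $w$. Suppose instead that we record whether the relative gap between two $Y$ values is smaller than the distance between their $\mathbf X$ values. Noise of small size $w$ produces this event with probability of order $w$. A jump of size $w$ produces it with probability of order $w^2$, because both observations must fall near the jump. This is why quadratic variation replaces total variation.

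We use a smooth version of this indicator. Let $\psi(x)=4(1-x)_+^3$ for $x\in[0,\infty]$. For $t>0$ and $d\in[0,\pi]$, define
$$K_t(d)=\cos d\;\psi(t/\sin d)+(d-\sin d\cos d)\,\psi(t).$$
The first term has bandwidth $\sin d$, and it handles the singularities of the geodesic distance at both $0$ and $\pi$. The kernel vanishes for $t\ge1$, and it is unbiased in the sense that
$$\int_0^1K_t(d)\,dt=d. \tag{2.1}$$

### 2.2 The estimation

Sort a random sample of size $n\ge8$ so that $Y_{(1)}<\dots<Y_{(n)}$, with concomitants $\mathbf X_{(i)}$. Choose an integer slice size $2\le c\le n/4$ and a resolution $m\ge1$. For $h=1,\dots,N=n-c-1$, the $h$-th slice has endpoints $Y_{(h)}$ and $Y_{(h+c+1)}$, and $c$ interior observations. Their relative positions are
$$u_{h,i}=\frac{Y_{(h+i)}-Y_{(h)}}{Y_{(h+c+1)}-Y_{(h)}},\qquad i=1,\dots,c.$$
We measure gaps by $\Delta(u,v)=2\min(|u-v|,1-|u-v|)$. For each $u$, this is uniform on $(0,1)$ when $v$ is. Define
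$$D_h=\binom c2^{-1}\sum_{1\le i<j\le c}m\,K_{m\Delta(u_{h,i},u_{h,j})}\big\{d(\mathbf X_{(h+i)},\mathbf X_{(h+j)})\big\},\qquad \widetilde T_2=\frac1N\sum_{h=1}^ND_h .$$
Let $\widehat T_1$ be the average of $d(\mathbf X_i,\mathbf X_j)$ over all pairs. The gap-weighted trace correlation is
$$\widetilde{\mathrm T}=1-\min(1,\widetilde T_2/\widehat T_1),$$
with $0/0=0$. For fixed $c$, computing $\widetilde T_2$ takes $O(n\log n+npq)$ operations.

### 2.3 The asymptotic behaviors

We impose the condition of Csörgő and Révész (1978) on the conditioning variable.

**(B)** $Y$ takes values in an open interval $\mathcal I$, on which its density $f$ is positive and continuously differentiable. Its distribution function $F$ satisfies $F(1-F)|f'|\le Af^2$ on $\mathcal I$.

The uniform, normal, Student, gamma and beta laws all satisfy (B). In the theorems and their proofs, $C$ denotes a constant that depends only on $A$.

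Let $W(P,P')$ be the $\infty$-Wasserstein distance, that is, the smallest $w$ for which some coupling of $P$ and $P'$ has $d\le w$ almost surely. Define
$$V(k)=\sup\Big\{\sum_{j=1}^kW(P_{y_j},P_{y_j'})^2:\ y_1\le y_1'\le y_2\le\dots\le y_k'\text{ in }\mathcal I\Big\},$$
and $V(\infty)=\sup_kV(k)$. Under complete dependence, $W(P_y,P_{y'})=d\{\mathbf G(y),\mathbf G(y')\}$. In the model of Section 1, $W(P_y,P_{y'})\le\|\mathbf G(y)-\mathbf G(y')\|$, so $V(\infty)$ is bounded uniformly in $\delta$ and in the law of $\mathbf E$.

Let $d_1(\mathbf x)=E\{d(\mathbf x,\mathbf X)\}$ and $d_2(\mathbf x,y)=E\{d(\mathbf x,\mathbf X)\mid Y=y\}$, and put
$$\tau_s^2=\mathrm{var}\{2d_2(\mathbf X,Y)-\widetilde d(Y)-2(1-\mathrm T)d_1(\mathbf X)\}.$$
Conditioning on $Y$ shows that this is the variance $\tau_s^2$ of Zhao and Zhu.

**Theorem 1.** *Suppose that (B) holds.*

1. *For every conditional law of $\mathbf X$ given $Y$,*
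$$E|\widetilde{\mathrm T}-\mathrm T|\le C\left[\Big\{\frac{m(1-\mathrm T)}{nT_1}\Big\}^{1/2}+\frac{c\{m+V(n^2)/m\}}{nT_1}\right].$$

2. *Let the joint law be fixed, with $0<\mathrm T<1$ and $V(\infty)<\infty$. If $m=1$, $c\to\infty$ and $c=o(n^{1/2})$, then $n^{1/2}(\widetilde{\mathrm T}-\mathrm T)\xrightarrow{d}\mathcal N(0,\tau_s^2/T_1^2)$.*

3. *Let $\mathrm T=1$ and $c=2$. The choice $m=1$ gives $E(1-\widetilde{\mathrm T})\le C\{1+V(\infty)\}/(nT_1)$. The choice $m=\{1+V(n^2)\}^{1/2}$ gives*
$$E(1-\widetilde{\mathrm T})\le C\{1+V(n^2)\}^{1/2}/(nT_1).$$

If $V$ is defined with the weaker 1-Wasserstein distance, part 1 holds with $V(n^2)\log n$ in place of $V(n^2)$.

We now compare Theorem 1 with (1.1). Under complete dependence, Condition (A1) of Zhao and Zhu gives $d\{\mathbf G(y),\mathbf G(y')\}\le|M(y)-M(y')|$ for a real function $M$ with total variation of order $\gamma$. This means that, on each bounded interval, the largest sum of $k$ absolute increments along a partition is $o(k^\gamma)$ (Zhu and Ng, 1995). In addition, $M$ is monotone on each side of some interval $[-B_0,B_0]$, and $|M(\pm y)|^{1/\gamma}\mathrm{pr}(|Y|>y)\to0$ as $y\to\infty$.

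**Corollary 1.** *Let the joint law be fixed and completely dependent. Suppose that (B) holds, and that (A1) holds with $0<\gamma<1$. With $c=2$ and $m=nr_n$, we have $E(1-\widetilde{\mathrm T})=O(r_n)$ in each of the following cases.*

1. *$M$ is bounded on $\mathcal I$, as it is when $Y$ is bounded, and*
$$r_n=\begin{cases}n^{-1},&\gamma<1/2,\\ n^{-1}(\log n)^{1/2},&\gamma=1/2,\\ n^{-2(1-\gamma)},&\gamma>1/2.\end{cases}$$

2. *$M$ is possibly unbounded, and $r_n=n^{-2/(2+\gamma)}+n^{-2(1-\gamma)}$.*

Each of these rates is polynomially smaller than $n^{-(1-\gamma)}$. The gain is compatible with the other conclusions of Zhao and Zhu. With the tuning of Corollary 1, report $\widetilde{\mathrm T}$ if $\widetilde T_2\le1/\log n$, and their estimate $\widehat{\mathrm T}$ otherwise. By (S.7) below, this rule selects $\widehat{\mathrm T}$ with probability tending to one at every fixed law that satisfies (B) and has $\mathrm T<1$. It therefore keeps both normal limits in their Theorem 2. Under the conditions of Corollary 1 it selects $\widetilde{\mathrm T}$ with probability tending to one, and its error is $O_p(r_n)$.

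## 3. Detecting Complete Dependence

To support a claim of complete dependence, one needs a lower confidence bound for $\mathrm T$ that is close to one. Its validity should not rest on smoothness of the unknown conditional law. Write $\widetilde T_{2,m}$ for $\widetilde T_2$ with $c=2$ and resolution $m$, and define
$$U_n=\min_{m\in\{1,2,4,\dots\}}\big(1400\,\widetilde T_{2,m}+\Lambda m/n\big),\qquad L_n=1-\min(1,2U_n/\widehat T_1).$$

**Theorem 2.** *Suppose that (B) holds. Let $0<\alpha<1$ and $\Lambda=\Lambda_0/\alpha^2$, where $\Lambda_0\ge1$ is a suitable constant that depends only on $A$. For every conditional law of $\mathbf X$ given $Y$,*

1. $\mathrm{pr}(\mathrm T\ge L_n)\ge1-\alpha$;

2. $E(1-L_n)\le C\big[1-\mathrm T+\alpha^{-2}\{1+V(n^2)\}^{1/2}/(nT_1)\big]$.

Thus $L_n$ attains the rate in part 3 of Theorem 1 without knowing $V$, and with no logarithmic loss.

For the lower bounds, let $Q$ be any nondecreasing concave function on $\{0,1,\dots\}$ with $Q(0)=0$ and $1\le Q(1)\le\pi^2$. Let $\mathcal P(Q)$ consist of the laws for which $Y$ is uniform on $(0,1)$, $T_1\ge1/8$, and $V(k)\le Q(k)$ for all $k$. Let $\mathcal P_1(Q)$ consist of its members with $\mathrm T=1$, and put
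$$\rho_n=Q(n^2)^{1/2}/n .$$

**Theorem 3.** *The following statements hold for all $p,q\ge1$ and every such $Q$.*

1. *For $0<\kappa\le1/4$, there is $P_*\in\mathcal P(Q)$ with $1-\mathrm T\ge\kappa\rho_n/8$ such that every event $\mathcal E$ satisfies*
$$\sup_{P\in\mathcal P_1(Q)}P^{n}(\mathcal E)\ge P_*^{n}(\mathcal E)-\kappa^2/2 .$$

2. *For $1/n\le\epsilon\le1$, every estimate of $\mathrm T$ has worst-case mean absolute error at least $(\epsilon/n)^{1/2}/100$ over $\{P\in\mathcal P(Q):1-\mathrm T\le\epsilon\}$.*

3. *Let $\overline T_2=n^{-1}\sum_i\sum_{j\ne i}v_{ij}d(\mathbf X_i,\mathbf X_j)$, where the weights $v_{ij}\ge0$ depend only on $Y_1,\dots,Y_n$ and $\sum_{j\neq i}v_{ij}=1$. Then*
$$\sup_{P\in\mathcal P_1(Q)}E(\overline T_2/\widehat T_1)\ge\{Q(n)/n\}^{1/2}/50 .$$

Theorems 2 and 3 identify $\rho_n$ as the detection boundary. Reject complete dependence when $1-L_n>C_\alpha\rho_n$, for a large constant $C_\alpha$. By Markov's inequality, this test has level $\alpha$ on $\mathcal P_1(Q)$. It has power at least $1-\alpha$ against every law satisfying (B) with $1-\mathrm T>C_\alpha\rho_n$. Conversely, no level-$\alpha$ test has power above $\alpha+\kappa^2/2$ at $P_*$. Likewise, if $L$ is any lower confidence bound with coverage $1-\alpha$ on $\mathcal P(Q)$, then
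$$\sup_{P\in\mathcal P_1(Q)}P^n(1-L\ge\kappa\rho_n/8)\ge1-\alpha-\kappa^2/2.$$

When $Q$ is bounded, part 2 shows that $\widetilde{\mathrm T}$ with $c=2$ and $m=1$ is minimax rate optimal for all $\epsilon\in[1/n,1]$ simultaneously. Part 3 covers slicing with any slices of size at least two, and the graph-based estimates of Deb et al. (2020) applied to $d$. For bounded $Q$, their worst-case error under complete dependence is at least of order $n^{-1/2}$, against $n^{-1}$ for $\widetilde{\mathrm T}$.

The constructions also apply to the class of functions whose total variation over any $k$ intervals is at most $k^\gamma/\gamma$. On that class, the three rates in part 1 of Corollary 1 are the detection boundaries, and the estimates in part 3 have worst-case error at least $n^{-(1-\gamma)}/50$.

## 4. Discussion

The improvement comes from using the gaps between the $Y$ values as well as their order. This requires Condition (B), which Zhao and Zhu do not need, and it gives up invariance under nonlinear increasing transformations of $Y$. The upper bounds use only that $d$ is a geodesic distance on a sphere, so they extend to the kernel trace correlation.

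Our results concern rates. The constants have not been optimized, and $L_n$ would be very conservative at moderate sample sizes. For unbounded $Q$ we have found the detection boundary, but not the minimax estimation error at every value of $\mathrm T$. We also do not claim that the rate in part 2 of Corollary 1 is optimal. These questions, and the case of multivariate $Y$, are left open.

## Supplementary Material

### S.1 Preliminaries

Write $K_t(\mathbf x,\mathbf x')=K_t\{d(\mathbf x,\mathbf x')\}$ and $z=\sin d(\mathbf x,\mathbf x')$, and put $\chi_t(\mathbf x,\mathbf x')=\min(z/t,t/z)$. The function $\chi_t$ is $t^{-1}$-Lipschitz in each argument. Its sum over a geometric sequence of values of $t$ with ratio two is at most $4$.

**Lemma 1.** *Let $0<t\le1$.*

1. $I(d>8t)/8\le K_t(d)\le17$.

2. $|\partial_dK_t(d)|\le C/t$ *and* $\int_0^1|\partial_dK_t(d)|\,dt\le4$.

3. *If $d(\mathbf x,\mathbf y)=\delta$ and $d(\mathbf x',\mathbf y')=\delta'$, then*
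$$|K_t(\mathbf x,\mathbf x')-K_t(\mathbf y,\mathbf x')-K_t(\mathbf x,\mathbf y')+K_t(\mathbf y,\mathbf y')|\le\frac{C\delta\delta'}{t^2}\min\Big\{1,\ t^2+\chi_t(\mathbf x,\mathbf x')+\frac{\delta+\delta'}t\Big\}.$$

*Proof.* Put $s=\cos d$. The function $d-sz$ increases from $0$ to $\pi$, and $\psi\le4$, so $K_t\le4(\pi+1)<17$. Both terms of $K_t$ are nonnegative for $d\le\pi/2$. For $d>\pi/2$, the inequality $\psi(t/z)\le\psi(t)$ gives $K_t(d)\ge(\pi/2-1)\psi(t)$.

Now let $d>8t$, so that $\psi(t)\ge1/2$. If $d\ge\pi/4$, then $K_t(d)\ge(\pi/4-1/2)/2>1/8$. If $d<\pi/4$, then $t/z<1/2$ and $K_t(d)\ge\cos(\pi/4)/2$. This proves part 1.

Part 2 follows from
$$\partial_dK_t(d)=2z^2\psi(t)-z\psi(t/z)-s^2tz^{-2}\psi'(t/z),$$
because the last term vanishes for $z\le t$ and $\int_0^1x|\psi'(x)|\,dx=1$.

For part 3, join $\mathbf x$ to $\mathbf y$ and $\mathbf x'$ to $\mathbf y'$ by unit-speed geodesics on the sphere, with parameters $a$ and $a'$. The inner product $s(a,a')$ satisfies $|\partial_as|\le z$, $|\partial_{a'}s|\le z$ and $|\partial_a\partial_{a'}s|\le1$. The derivative $\partial_a(d-sz)=-2z\,\partial_as$ is 4-Lipschitz in $a'$. Hence the second term of $K_t$ has mixed difference at most $C\delta\delta'$.

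The first term is $\ell(s)=s\psi\{t(1-s^2)^{-1/2}\}$. It is twice continuously differentiable and vanishes for $z\le t$. Its derivatives are
$$\ell'=\psi+s^2tz^{-3}\psi',\qquad \ell''=3stz^{-3}\psi'+3s^3tz^{-5}\psi'+s^3t^2z^{-6}\psi'',$$
where $\psi$ and its derivatives are evaluated at $t/z$. Therefore
$$|\partial_a\partial_{a'}\ell|\le|\ell'|+z^2|\ell''|\le C(1+tz^{-3})I(z\ge t)\le Ct^{-2}(t^2+\chi_t).$$
Along the geodesics, $\chi_t\le\min\{1,\chi_t(\mathbf x,\mathbf x')+(\delta+\delta')/t\}$. Integration over $a$ and $a'$ completes the proof. ∎

Let $b=c+1$ and $S_h=[Y_{(h)},Y_{(h+b)})$, and note that $N\ge n/2$. Slices with the same value of $h$ modulo $b$ form a *chain*. A chain consists of at most $n/b$ disjoint slices. Given its endpoints, the interior observations of different slices are independent. Those of slice $h$, in random order, are independent draws from the law of $(\mathbf X,Y)$ given $Y\in S_h$. We write $E_h$ and $\mathrm{var}_h$ for these conditional moments.

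Suppose that $R_h$ is a function of $S_h$ and its interior observations, with $E_hR_h=0$. Orthogonality within chains and the Cauchy–Schwarz inequality across chains give
$$E\Big(\sum_hR_h\Big)^2\le b\sum_hER_h^2 . \tag{S.1}$$
For a bounded function $\zeta(\mathbf x,y)$, let $\overline\zeta_h$ be its average over the interior observations of slice $h$. Each observation is interior to at most $c$ slices, with equality for all but $2c$ observations. Thus
$$N^{-1}\sum_h\overline\zeta_h=n^{-1}\sum_i\zeta(\mathbf X_i,Y_i)+O(c\|\zeta\|_\infty/n). \tag{S.2}$$

Let $\omega_h$ be the minimum of $1$ and the oscillation of $\log f$ on $S_h$. We call the slice *regular* if $\omega_h<1$. By (B),
$$\omega_h\le A\log\frac{F(Y_{(h+b)})}{F(Y_{(h)})}+A\log\frac{1-F(Y_{(h)})}{1-F(Y_{(h+b)})}.$$
By Rényi's representation, the first logarithm is distributed as $\sum_{j=h}^{h+b-1}Z_j/j$, with independent standard exponential $Z_j$. Its second moment is at most $2b^2/h^2$. The same bound holds for the second logarithm, with $N+1-h$ in place of $h$. Consequently,
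$$E\sum_h\omega_h^2\le2\sum_{h\ge1}\min(1,4A^2b^2/h^2)\le Cc. \tag{S.3}$$

### S.2 The bias

Put $\mu_h=E_hD_h$ and $\theta_h=E\{\widetilde d(Y)\mid Y\in S_h\}$, with $S_h$ held fixed. Abbreviate $V=V(n^2)$.

**Lemma 2.** *Under (B), $E\sum_h|\mu_h-\theta_h|\le Cc(m+V/m)$.*

*Proof.* By (S.3), it suffices to show that every chain satisfies
$$\sum_h|\mu_h-\theta_h|\le C\Big(m+V/m+m\sum_h\omega_h^2\Big). \tag{S.4}$$
An irregular slice contributes at most $Cm=Cm\omega_h^2$, so we consider only regular slices.

Rescale each slice to $[0,1)$, viewed as a circle, and index the conditional laws by the rescaled position. The rescaled conditional density $g$ of $Y$ satisfies $e^{-1}\le g\le e$ and $|g-1|\le2\omega_h$. For a subset $J$ of a slice, let $w(J)=\sup_{u,v\in J}W(P_u,P_v)$. Let $w_h$ be this quantity for the whole slice, so that $\sum_hw_h^2\le V$ over the chain.

Let $\mathcal K_t(u,v)$ be the mean of $K_t$ under $P_u\otimes P_v$. With $t=m\Delta(u,v)$, put
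$$\Gamma(u,v)=\mathcal K_t(u,u)+\mathcal K_t(v,v)-2\mathcal K_t(u,v).$$
Symmetry and (2.1) give
$$\mu_h-\theta_h=\iint m\mathcal K_t(u,u)\,g(u)\{g(v)-1\}\,du\,dv-\frac12\iint m\,\Gamma(u,v)\,g(u)g(v)\,du\,dv .$$

*Step 1: the first integral.* By (2.1), replacing $g(u)$ with $1$ changes this integral by at most $4\pi\omega_h^2$. Part 2 of Lemma 1, applied to two independent copies of a coupling of $P_u$ and $P_0$, gives
$$\int_0^1|\mathcal K_t(u,u)-\mathcal K_t(0,0)|\,dt\le8w_h .$$
Replacing $\mathcal K_t(u,u)$ with $\mathcal K_t(0,0)$ therefore changes the integral by at most $16w_h\omega_h$. What remains is zero, as we see by integrating first over $u$ and using $\int(g-1)=0$. The first integral is thus at most $C(w_h^2/m+m\omega_h^2)$ in absolute value.

*Step 2: a packing inequality.* Let $\mathcal J$ be the family of all dyadic subintervals $J$ of the rescaled slices with $1/n\le|J|\le2/m$. It has at most $2n\cdot n/b\le n^2$ members. Let $J^*$ be the union of $J$ and its two neighbors of equal length on the circle. We claim that, for nonnegative weights $\varpi_J$,
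$$\sum_J\varpi_JI(u\in J^*)\le R\ \text{ at every point of every slice}\quad\Longrightarrow\quad\sum_J\varpi_J\,w(J^*)^2\le2RV. \tag{S.5}$$
The arcs containing the point $0$ have total weight at most $R$ in each slice. They contribute at most $R\sum_hw_h^2\le RV$.

The other arcs are intervals. Take $\lfloor i\varpi_J\rfloor$ copies of each, so that no point is covered more than $iR$ times. Greedy coloring from left to right splits these copies into at most $iR$ families of disjoint intervals. Each family contributes at most $V$. Dividing by $i$ and letting $i\to\infty$ proves (S.5).

*Step 3: the second integral.* We have $\Gamma=0$ when $\Delta>1/m$. The pairs with $\Delta\le1/n$ contribute at most $Cm/n$ per slice, and hence at most $Cm$ over the chain.

Assign each remaining pair $(u,v)$ to the interval $J\in\mathcal J$ with $u\in J$ and $|J|/2<\Delta(u,v)\le|J|$. Then $v\in J^*$, and the pairs assigned to $J$ have measure at most $|J|^2$. Define
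$$t_J=m|J|,\qquad x_J=\frac{w(J^*)}{t_J},\qquad \varpi_J=t_J^2+\inf_{u\in J^*}\iint\chi_{t_J}\,dP_u\,dP_u .$$
The last double integral varies by at most $2x_J$ as $u$ ranges over $J^*$. Also, $\chi_t\le2\chi_{t_J}$ for $t_J/2<t\le t_J$. Apply part 3 of Lemma 1 to two independent copies of an optimal coupling of $P_u$ and $P_v$. Since $\Gamma$ is bounded, we obtain
$$|\Gamma(u,v)|\le C\{x_J^2\varpi_J+\min(1,x_J^3)\}.$$

A point lies in at most three arcs $J^*$ of each level, and $t_J\le2$. The weights $\varpi_J$ therefore satisfy the hypothesis of (S.5) with $R=3(16/3+4)=28$. It follows that
$$\sum_J|J|^2x_J^2\varpi_J=m^{-2}\sum_J\varpi_Jw(J^*)^2\le56V/m^2 .$$

For the cubic term, fix $\lambda>0$. Scan the intervals with $x_J>\lambda$ in order of decreasing length, and keep $J$ if $J^*$ is disjoint from the arcs already kept. Denote the kept intervals by $J_i$. Each scanned interval $J$ has $|J|\le|J_i|$ and lies within the arc of length $7|J_i|$ centered on $J_i$, for some $i$. Using (S.5) with $R=1$,
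$$\sum_{J:\,x_J>\lambda}|J|^2\le14\sum_i|J_i|^2\le\frac{14}{m^2\lambda^2}\sum_iw(J_i^*)^2\le\frac{28V}{m^2\lambda^2}.$$
Multiplying by $3\lambda^2$ and integrating over $(0,1)$ gives
$$\sum_J|J|^2\min(1,x_J^3)\le84V/m^2.$$
The second integrals thus sum to at most $C(m+V/m)$ in absolute value, which proves (S.4). ∎

If $V$ is defined with the 1-Wasserstein distance, Steps 1 and 2 are unchanged. In Step 3, Lemma 1 gives $|\Gamma|\le Cx_J^2$. Applying (S.5) with unit weights and $R=C\log n$ then yields Lemma 2 with $V\log n$ in place of $V$.

### S.3 Proofs of Theorem 1 and Corollary 1

*Parts 1 and 3 of Theorem 1.* Let $A_h$ be the average of $\widetilde d(Y_i)$ over the interior observations of slice $h$. Then $E_hA_h=\theta_h$ and $E\sum_h\theta_h\le nT_2$. The variable $D_h$ is a U-statistic whose kernel takes values in $[0,17m]$. Hence
$$\mathrm{var}_h(D_h)\le34m\mu_h/c,\qquad \mathrm{var}_h(A_h)\le\pi\theta_h/c .$$
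Put $\beta_n=c(m+V/m)/n$. By (S.1) and Lemma 2,
$$E\Big\{N^{-1}\sum_h(D_h-\mu_h-A_h+\theta_h)\Big\}^2\le Cm(T_2+\beta_n)/n .$$
By (S.2),
$$E\Big|N^{-1}\sum_hA_h-T_2\Big|\le(\pi T_2/n)^{1/2}+Cc/n.$$
Combining these bounds with Lemma 2 and $m/n\le\beta_n$ gives
$$E|\widetilde T_2-T_2|\le C\{(mT_2/n)^{1/2}+\beta_n\}. \tag{S.6}$$

Next, $\mathrm{var}(\widehat T_1)\le2\pi T_1/n$, so $\mathrm{pr}(\widehat T_1<T_1/2)\le8\pi/(nT_1)$. On this event we use $|\widetilde{\mathrm T}-\mathrm T|\le1$. On its complement,
$$|\widetilde{\mathrm T}-\mathrm T|\le2\{|\widetilde T_2-T_2|+(1-\mathrm T)|\widehat T_1-T_1|\}/T_1 .$$
Part 1 follows, and part 3 is the case $\mathrm T=1$.

*Part 2 of Theorem 1.* Let $\zeta(\mathbf x,y)=2d_2(\mathbf x,y)-\widetilde d(y)$, so that $E_h\overline\zeta_h=\theta_h$. The difference $D_h-\overline\zeta_h$ is a U-statistic with a bounded kernel. Given one argument $(\mathbf x,u)$, and in rescaled coordinates, this kernel has mean
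$$\iint K_{\Delta(u,v)}(\mathbf x,\mathbf x')\,P_v(d\mathbf x')\,g(v)\,dv-d_2(\mathbf x,u)+\{\widetilde d(u)-\theta_h\}/2 .$$
The last term is at most $w_h$ in absolute value. Replacing $g$ with $1$ changes the integral by at most $C\omega_h$. By parts 1 and 2 of Lemma 1, replacing $P_v$ with $P_u$ then changes it by at most
$$C\int_0^1\min(1,w_h/t)\,dt\le Cw_h^{1/2}.$$
After both replacements, the integral equals $d_2(\mathbf x,u)$ by (2.1). Hoeffding's variance formula therefore gives
$$\mathrm{var}_h(D_h-\overline\zeta_h)\le C\{(w_h+\omega_h^2)/c+c^{-2}\}.$$

Summing over all chains, $\sum_hw_h\le\{nbV(\infty)\}^{1/2}=o(n)$. Together with (S.1) and (S.3), this shows that $\sum_h(D_h-\overline\zeta_h-\mu_h+\theta_h)$ has second moment $o(n)$. Since $c=o(n^{1/2})$, Lemma 2 and (S.2) yield
$$\widetilde T_2=n^{-1}\sum_i\zeta(\mathbf X_i,Y_i)+o_p(n^{-1/2}).$$
Also, $\widehat T_1-T_1=2n^{-1}\sum_i\{d_1(\mathbf X_i)-T_1\}+o_p(n^{-1/2})$. The truncation in $\widetilde{\mathrm T}$ is inactive with probability tending to one, because $\mathrm T>0$. The delta method completes the proof. ∎

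*Proof of Corollary 1.* There is a constant $L$ such that any $k$ nonoverlapping increments of $M$ within $[-B_0,B_0]$ have absolute sum at most $Lk^\gamma$. The $j$-th largest is then at most $Lj^{\gamma-1}$. At most two intervals straddle $\pm B_0$, and each contributes at most $\pi^2$ to $V(k)$. On the tails we use $d^2\le\pi d$ and the monotonicity of $M$. If $M$ is bounded on $\mathcal I$, this gives
$$V(n^2)=O\Big(\sum_{j\le n^2}j^{2\gamma-2}\Big)=O(m^2),$$
and part 1 of Theorem 1 applies.

In general, let $\eta=n^{-2/(2+\gamma)}$ and $\mathcal I_\eta=[F^{-1}(\eta),F^{-1}(1-\eta)]$. The tail condition gives $|M|=O(\eta^{-\gamma})$ on $\mathcal I_\eta$. Computed on this interval, $V(n^2)$ is therefore
$$O\Big(\sum_{j\le n^2}j^{2\gamma-2}+\eta^{-\gamma}\Big)=O(m^2).$$
The proof of Lemma 2 applies, with this smaller modulus, to the slices contained in $\mathcal I_\eta$ and to all irregular slices. The expected number of remaining slices is at most $2n\eta$. Each of them has $\theta_h\le\pi$ and $\mu_h\le17e$, because $g\le e$ and $K_t\le17I(t<1)$. Thus (S.6) holds with $\beta_n=O(m/n+\eta)=O(r_n)$, and we pass to $\widetilde{\mathrm T}$ as before. ∎

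### S.4 Proof of Theorem 2

We first prove a one-sided bound that does not involve $V$. In a regular slice, let $\mathbf X_u,\mathbf X_u'\sim P_u$ and $\mathbf X_v\sim P_v$ be independent. Part 1 of Lemma 1 and the triangle inequality give, for all $t>0$,
$$\mathcal K_t(u,v)\ge\tfrac18\,\mathrm{pr}\{d(\mathbf X_u,\mathbf X_v)>8t\}\ge\tfrac1{16}\,\mathrm{pr}\{d(\mathbf X_u,\mathbf X_u')>16t\}.$$
Integrating with $g(v)\ge e^{-1}$ gives $\mu_h\ge\theta_h/(256e)\ge\theta_h/700$.

Define $D_h'=(\theta_h/\mu_h)D_h$ if slice $h$ is regular and $\mu_h>0$, and $D_h'=0$ otherwise. Then
$$D_h'\le700D_h,\qquad |E_hD_h'-\theta_h|\le\pi\omega_h^2,\qquad \mathrm{var}_h(D_h')\le Cm\theta_h/c .$$
Repeat the proof of (S.6) for $N^{-1}\sum_hD_h'$, using (S.3) in place of Lemma 2. This yields
$$E(T_2-700\,\widetilde T_2)_+\le C\{(mT_2/n)^{1/2}+c/n\}. \tag{S.7}$$

If $U_n<T_2$, then some dyadic $m<nT_2/\Lambda$ has $700\,\widetilde T_{2,m}<T_2/2$. By (S.7) and Markov's inequality, this has probability at most $C\{m/(nT_2)\}^{1/2}$ for each such $m$. Summing the geometric series gives $\mathrm{pr}(U_n<T_2)\le C\Lambda^{-1/2}$.

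If $\mathrm T<L_n$, then $2U_n/\widehat T_1<T_2/T_1\le1$. Hence either $U_n<T_2$, or $\widehat T_1>2\max(T_1,\Lambda/n)$. By Chebyshev's inequality, the latter event has probability at most $2\pi/\Lambda$. Part 1 follows for $\Lambda_0$ large enough.

For part 2, let $v=(1+V)^{1/2}$, and take the dyadic $m\in[v,2v)$. By (S.6), $EU_n\le C(T_2+\alpha^{-2}v/n)$. The claim now follows from
$$E(1-L_n)\le4EU_n/T_1+8\pi/(nT_1).\qquad∎$$

### S.5 Proof of Theorem 3

Let $Y$ be uniform. Let $\mathbf X$ have $(1,1)$ entry $\tan\phi$ and all other entries zero, so that $d=|\phi-\phi'|$. Take finitely many disjoint intervals $C_j\subset(0,1/4]$, and numbers $\pi\ge a_1\ge a_2\ge\dots\ge0$ with $\sum_{j\le k}a_j^2\le Q(k)$ for all $k$. For $\xi_j\in\{0,1\}$, let $P_\xi$ be the completely dependent law given by
$$\phi=\tfrac12I(Y>1/2)+\tfrac14\sum_ja_j\xi_jI(Y\in C_j). \tag{S.8}$$
Since $0\le\phi\le\pi/4$, both $T_1$ and $\widehat T_1$ are at most $1$. The two regions $(1/4,1/2]$ and $(1/2,1)$ give $T_1\ge1/8$.

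Consider $k$ nonoverlapping increments of the second term in (S.8). Each nonzero increment is at most $a_j/4$ in absolute value, for some $C_j$ that contains exactly one of its endpoints. Each $C_j$ is used in this way at most twice. Hence
$$V(k)^{1/2}\le\tfrac12+\{Q(k)/8\}^{1/2}\le Q(k)^{1/2},$$
and $P_\xi\in\mathcal P_1(Q)$.

Let $P_*$ be the law obtained by replacing every $\xi_j$ in (S.8) with one fair coin, independent of $Y$ and tossed afresh for each observation. Coupling the conditional laws through this coin shows in the same way that $P_*\in\mathcal P(Q)$.

*Part 1.* For $j\le n^2$, take
$$a_j^2=Q(j)-Q(j-1),\qquad |C_j|=\frac{\kappa a_j}{nQ(n^2)^{1/2}} .$$
The Cauchy–Schwarz inequality gives $\sum_j|C_j|\le\kappa\le1/4$, so the intervals fit. Under $P_*$,
$$1-\mathrm T\ge T_2=\sum_j|C_j|a_j/8=\kappa\rho_n/8 .$$
Average $P_\xi^n$ over independent fair $\xi_j$. Given $Y_1,\dots,Y_n$, this mixture agrees with $P_*^n$ unless two observations fall in the same $C_j$. That event has probability at most $\binom n2\sum_j|C_j|^2\le\kappa^2/2$, which proves part 1.

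*Part 2.* Let $\phi=I(Y>1/2)/2+\xi I(Y\le1/4)/4$, where $\xi$ is Bernoulli with parameter $s\le1/4$ and is independent of $Y$. As above, this law belongs to $\mathcal P(Q)$. Direct calculation gives
$$T_2=\frac{s(1-s)}8,\qquad T_1=\frac14-\frac{s^2}{32},\qquad 1-\mathrm T=\frac{s(1-s)}{2-s^2/4}.$$
The last expression is at most $s$, and its derivative is at least $1/4$.

Take $s_0=\epsilon/8$ and $s_1=s_0+(\epsilon/n)^{1/2}/8\le\epsilon/4$. The two values of $\mathrm T$ differ by at least $(\epsilon/n)^{1/2}/32$. The Kullback–Leibler divergence between the two samples is at most
$$\frac{n(s_1-s_0)^2}{4s_0(1-s_0)}\le\frac1{28}.$$
By Pinsker's inequality, their total variation distance is below $0.14$. Le Cam's two-point bound gives a worst-case error of at least $0.86(\epsilon/n)^{1/2}/64$.

*Part 3.* Use $n$ intervals of length $1/(4n)$, all with $a_j=a=\{Q(n)/n\}^{1/2}$. These values are admissible because $Q$ is concave. Let the $\xi_j$ be independent and fair. A given observation lies alone in one of the intervals with probability
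$$\tfrac14\{1-1/(4n)\}^{n-1}\ge3/16.$$
On this event, and given the $Y$ values, its expected distance to any other observation is at least $a/8$. The average of $E\overline T_2$ over $\xi$ is therefore at least $3a/128>a/50$. Since $\widehat T_1\le1$, part 3 follows. ∎

Finally, the total variation of (S.8) over $k$ intervals is at most $(1+\sum_{j\le k}a_j)/2$. This is at most $k^\gamma/\gamma$ for the choice $a_j=j^{\gamma-1}$ in part 1, and for the choice $a=n^{\gamma-1}$ in part 3. These choices give the lower bounds stated at the end of Section 3. The matching upper bounds follow from Theorem 2, because $V(k)\le\gamma^{-2}\sum_{j\le k}j^{2\gamma-2}$ on that class.
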